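# Distributed Optimization with Sublinear Total Energy in a Fully Connected Gaussian Network

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider $n$ nodes that wish to minimize a strongly convex average of private smooth functions, with dimension and condition number fixed. Each node multicasts to all others over its own Gaussian channel, and the noise is independent across receivers. Only transmitted energy is charged, and bandwidth is unlimited. We study the least total energy needed for mean squared error $\epsilon$, over all interactive protocols.

For $\epsilon\ge1/n$ this energy is $\Theta(\log 1/\epsilon)$, independently of $n$. Thus the whole network reaches error $1/(100n)$ with energy $O(\log n)$, whereas a fusion center needs $\Omega(n)$ even with free feedback. For $\epsilon\le1/n^2$ the energy is $\sqrt n\,\log(1/\epsilon)$, up to powers of $\log n$. Between these ranges our bounds do not match. The main lower bound is a new information inequality that exceeds the cut-set bound by a factor of order $\sqrt n$. It also shows that computing the parity of $n$ bits in this network takes energy $n^{1/2+o(1)}$.

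## 1 Introduction and Problem Statement

A sensor network can report to a fusion center, or its nodes can talk to one another. Saving energy is a standard reason for choosing the second configuration. Razavi [1] asked how much communication energy distributed optimization requires. For a fixed network in which each node controls one variable, he proved a lower bound $\Omega(1/\epsilon)$ for a class of linear analog schemes and gave a digital scheme with energy $O(\log^2 1/\epsilon)$. He proposed the same question for a sum of private functions.

We study that question in his multicast model, keeping track of the size of the network. One might expect the answer to be proportional to $n$, since every node's data matter and every decodable message costs a fixed amount of energy.

This expectation is false. A signal too weak for any one receiver is still observed $n-1$ times with independent noise. We show that the receivers can pool these observations cheaply, and we prove a limit on what pooling can achieve.

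### 1.1 Related work

Over noiseless links, the study of the bits needed for convex optimization began with Tsitsiklis and Luo [2]. For many nodes and high accuracy, the known bounds grow at least linearly with the number of nodes [3, 4]. Running these algorithms over reliable codes costs energy at least proportional to $n$. Averaging over noisy analog links is analyzed in [5], with errors that decay polynomially in the number of iterations.

With a fusion center and orthogonal channels, the error of analog forwarding at fixed total power does not vanish as sensors are added [6]. Gains that grow with $n$ are known when the channel adds signals coherently [7]. Our channels are orthogonal, so that mechanism is unavailable.

The closest model is the binary noisy broadcast network, where every transmission has unit cost. Gallager [8] computed parity there with $O(n\log\log n)$ transmissions. Linear cost suffices for threshold functions [9] and for parity [10]. The protocols of [9, 10] already exploit the independence of the receivers' noise. In that model each node must transmit, so sublinear cost is impossible.

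Our schemes use gradient tracking [11], tree codes [12] built from orthogonal signals [13], and backtracking search [14]. Our converse uses Borell's reverse hypercontractivity [15], which Liu and Özgür [16] applied to improve the cut-set bound for a relay channel. It is also related to the distributed data processing inequality of [17]. The additional difficulty here is that every node is both a source and a relay, with unlimited interaction.

### 1.2 Problem statement

Fix $M\ge2$ and $d\ge1$. Node $S_\ell$, $1\le\ell\le n$, knows a function $f_\ell:\mathbb R^d\to\mathbb R$ with an $M$-Lipschitz gradient and $\|\nabla f_\ell(0)\|\le1$. The average
$$F=\frac1n\sum_{\ell=1}^n f_\ell$$
is $1$-strongly convex. Its minimizer $x^*$ therefore satisfies $\|x^*\|\le1$.

A protocol has an arbitrary finite number of slots. In slot $t$, node $S_\ell$ multicasts a real number $y_\ell(t)$, and each other node $S_j$ receives
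$$r_{\ell j}(t)=y_\ell(t)+n_{\ell j}(t).$$
The noises are independent $\mathcal N(0,\sigma^2)$ variables. A transmission may depend on the sender's function, its past receptions, and private or shared random coins. The communication energy is
$$E_{com}=\sum_{\ell,t}\mathbb E\,[y_\ell(t)^2].$$

At the end, each node must output $\hat x_j$ with $\mathbb E\|\hat x_j-x^*\|^2\le\epsilon$, for every admissible choice of the functions. Let $\mathcal E(n,\epsilon)$ be the infimum, over such protocols, of the worst-case value of $E_{com}/\sigma^2$.

The letters $c,C$ denote positive constants that depend only on $M$ and $d$. We put $q=1-1/M$ and $\alpha=1-1/(2M)$. We use the standard fact that $x\mapsto x-\nabla F(x)/M$ is $q$-Lipschitz. Unless stated otherwise, $\sigma=1$.

### 1.3 Summary of main contributions

**Theorem 1.** *In the model of Section 1.2, let $n\ge2$ and $0<\epsilon\le1/100$.*

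*(a) If $\epsilon\ge1/n$, then*
$$c\ln\frac1\epsilon\le\mathcal E(n,\epsilon)\le C\ln\frac1\epsilon .$$

*(b) If $1/n^2\le\epsilon\le1/n$, then*
$$c\Big(\ln n+\frac1{\sqrt{n\epsilon}}\Big)\le\mathcal E(n,\epsilon)\le C\min\Big\{\ln n+\frac1{n\epsilon},\ \sqrt n\,\ln^4n\Big\}.$$

*(c) If $\epsilon\le1/n^2$, then*
$$c\sqrt n\,\ln\frac{2}{n^2\epsilon}\le\mathcal E(n,\epsilon)\le C\sqrt n\,\ln^3 n\,\ln\frac1\epsilon .$$

*The lower bounds hold even if the functions are quadratic and only one node needs the answer.*

So each of the first $\frac12\log_2n$ bits of the minimizer costs the entire network a constant amount of energy. In the long run, each bit costs $n^{1/2+o(1)}$. With a fusion center the long-run cost is at least of order $n$ per bit (Proposition 1).

Since receivers can add noise themselves, Theorem 1 also holds when the link variances differ by a bounded factor, with constants depending on that factor.

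### 1.4 Organization

Sections 2 and 3 prove the two upper bounds. Section 4 proves the lower bounds and treats the fusion center, parity, and a class of problems in the formulation of [1]. Section 5 concludes. Two coding lemmas are proved in the appendices.

## 2 Large-network Framework

### 2.1 Introduction

Both of our schemes rest on one operation, which we call *pooling at level $\tau$*. Suppose $p$ nodes hold numbers $w_\ell$ with average $\bar w$. Each multicasts $w_\ell/(\tau\sqrt p)$. Every node averages the $p$ received values and multiplies by $\tau\sqrt p$. A sender includes its own signal with locally generated noise. Node $S_j$ obtains
$$v_j=\bar w+\tau\nu_j,\tag{2.1}$$
where $\nu_1,\dots,\nu_n$ are independent standard Gaussians. Vectors are pooled coordinatewise.

The total energy is $\tau^{-2}p^{-1}\sum_\ell w_\ell^2$. The new values have spread $\tau$, but their average differs from $\bar w$ by a Gaussian of variance only $\tau^2/n$. Constant energy therefore shrinks the spread of bounded values by a constant factor while almost preserving their average. To repeat this at a finer scale, the nodes need a common reference point, which $S_1$ supplies.

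#### 2.1.1 Communication scheme

In stage $k=0,1,\dots$, node $S_1$ announces a vector $z_k\in\mathbb Z^d$ with $\|z_k\|_\infty\le2\alpha^{-k}$. The reference points are $x_0=0$ and $x_{k+1}=x_k+\alpha^kz_k$.

Write $z_k$ as $\|z_k\|_1$ letters from $\{\pm e_1,\dots,\pm e_d\}$, in a fixed order, followed by a stop letter. This segment has length $L_k=\|z_k\|_1+1$. Concatenate the segments into one word.

Stage $k$ has one slot for every possible prefix of this word that ends in segment $k$. Node $S_1$ sends $\sqrt a$ in the slots of the $L_k$ actual prefixes and zero in the others.

After stage $k$, node $S_j$ scores each possible word of $k+1$ complete segments by summing, over its prefixes, the received value minus $\sqrt a/2$. A word of highest score defines its estimate $\hat x_{j,k+1}$. Earlier mistakes can thus be corrected. We set $\hat x_{j,0}=0$ and $\hat x_{1,k}=x_k$.

**Lemma 1.** *If $a$ exceeds a constant depending on $d$, then, even if each $z_i$ depends on the entire past,*
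$$\mathbb E\|\hat x_{j,k+1}-x_{k+1}\|^2\le4\sum_{i=0}^k\alpha^{2i}\,e^{-a(k+1-i)/5}\,\mathbb E L_i .$$

The proof is in Appendix A.

#### 2.1.2 Local computation scheme

Let $K$ be the largest integer with $\alpha^{2K}\ge\epsilon$, and put
$$\tau_k^2=\min\{\alpha^{2k},\ n\epsilon\,\alpha^k\},\qquad w_{j,0}=\nabla f_j(0).$$
Each stage $k<K$ has three steps.

1. All nodes pool the vectors $w_{j,k}$ at level $\tau_k$, obtaining $v_{j,k}$.
2. Node $S_1$ projects $x_k-v_{1,k}/M$ onto $[-1,1]^d$, obtaining $x'$. It rounds $(x'-x_k)/\alpha^k$ toward zero and announces the result as $z_k$. Hence $x_{k+1}\in[-1,1]^d$.
3. Each node sets
$$w_{j,k+1}=v_{j,k}+\nabla f_j(\hat x_{j,k+1})-\nabla f_j(\hat x_{j,k}).$$

Node $S_j$ outputs $\hat x_{j,K}$.

### 2.2 Convergence and communication energy

**Theorem 2.** *For all $n\ge2$ and $\epsilon\le1/100$,*
$$\mathcal E(n,\epsilon)\le C\Big(\ln\frac1\epsilon+\frac1{n\epsilon}\Big).$$
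*Each node other than $S_1$ spends at most $1/n$ times the right-hand side.*

*Proof.* Write $|Y|_2=(\mathbb E\|Y\|^2)^{1/2}$. Averaging step 3 over the nodes and using (2.1) gives
$$\bar w_k=\frac1n\sum_j\nabla f_j(\hat x_{j,k})+\beta_k,\qquad |\beta_k|_2^2=\frac dn\sum_{i<k}\tau_i^2\le2Md\,\epsilon.\tag{2.2}$$
In particular $|\beta_k|_2\le C\alpha^k$ for $k\le K$.

We prove by induction that, for a suitable constant $a$,
$$|\hat x_{j,k}-x_k|_2\le\alpha^k\quad\text{for all }j\text{ and }k\le K.\tag{2.3}$$
Suppose this holds up to index $k<K$. For $i\le k$, equation (2.2) and $\tau_i\le\alpha^i$ give
$$|v_{j,i}-\nabla F(x_i)|_2\le C\alpha^i.$$
The projection is nonexpansive and fixes $x^*$, and rounding adds at most $\sqrt d\,\alpha^i$. Therefore
$$|x_{i+1}-x^*|_2\le q\,|x_i-x^*|_2+C\alpha^i .$$
Since $q<\alpha$, we obtain $|x_i-x^*|_2\le C\alpha^i$ for $i\le k+1$. Consequently, for $i\le k$,
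$$|v_{j,i}|_2\le C\alpha^i,\qquad |z_i|_2\le\frac{|v_{1,i}|_2}{M\alpha^i}\le C,\qquad \mathbb EL_i\le C.$$
None of these constants depends on $a$ or $k$. Lemma 1 now yields
$$|\hat x_{j,k+1}-x_{k+1}|_2^2\le C\alpha^{2(k+1)}\sum_{s\ge1}\big(\alpha^{-2}e^{-a/5}\big)^s.$$
This is at most $\alpha^{2(k+1)}$ when $a$ is large enough, which proves (2.3).

The same estimates and step 3 give $|w_{j,k}|_2\le C\alpha^k$. In stage $k$, pooling thus costs each node at most
$$\frac{C\alpha^{2k}}{n\tau_k^2}\le\frac Cn\Big(1+\frac{\alpha^k}{n\epsilon}\Big),$$
and the announcement costs $a\,\mathbb EL_k\le C$. Summing over $k<K\le C\ln(1/\epsilon)$ gives the energy bounds.

The final mean squared error is at most $C\alpha^{2K}\le C\epsilon$. Running the scheme with $\epsilon/C$ completes the proof. ∎

## 3 High-accuracy Framework

### 3.1 Introduction

The term $1/(n\epsilon)$ comes from the accumulated noise $\beta_k$. If the quantity being pooled is a sum of integers, rounding can remove this noise. Groups of about $\sqrt n$ nodes are small enough for rounding to succeed at little cost.

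#### 3.1.1 Communication scheme

**Lemma 2.** *Let $a\ge1$, and let each node hold a nonnegative $b$-bit integer. Node $S_1$ can compute their exact sum with energy at most $Cab\sqrt n\ln n$ and error probability at most $Cbn^3e^{-ca}$.*

*Proof.* Split the nodes into at most $\lceil\sqrt n\rceil$ groups of size at most $\lceil\sqrt n\rceil$. Treat each group and each binary digit separately. Consider $p\le\lceil\sqrt n\rceil$ bits with average $\mu_0$, and let $K=\lceil\log_4 8p\rceil$.

In stage $0$, the group pools its bits at level $a^{-1/2}$. In stages $k=1,\dots,K-1$, all $n$ nodes pool numbers $w_{j,k}\in[-1,1]$ at the same level. These numbers are defined as follows.

After stage $k$, node $S_1$ rounds $v_{1,k}$ to the nearest $c_k\in\{-1,-\frac34,\dots,1\}$ and multicasts $\sqrt a\,c_k$. Each node decodes $c_k$ by rounding and sets $w_{j,k+1}=4(v_{j,k}-c_k)$, clipped to $[-1,1]$. Each stage uses energy at most $2a$.

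Suppose all the variables $\nu_j$ in (2.1), and all noises on the announcements, are smaller than $\sqrt a/20$ in absolute value. This fails with probability at most $4nKe^{-a/800}$. Then every $c_k$ is decoded correctly. Also $|v_{j,k}-c_k|\le\frac18+\frac1{10}<\frac14$, so no clipping occurs.

The averages $\mu_k$ of the $w_{j,k}$ then satisfy $\mu_{k+1}=4(\mu_k-c_k+\eta_k)$. Here $\eta_k$ is the average pooling noise in stage $k$. Unconditionally, the $\eta_k$ are independent $\mathcal N(0,1/(an))$ variables. Hence
$$\mu_0=\sum_{k<K}4^{-k}c_k-\sum_{k<K}4^{-k}\eta_k+4^{-K}\mu_K .$$
The last term has absolute value at most $1/(8p)$. Since $p^2\le4n$, the middle term exceeds $1/(4p)$ in absolute value with probability at most $2e^{-ca}$. Otherwise, rounding $p\sum_k4^{-k}c_k$ gives the integer $p\mu_0$ exactly.

Summing energies and error probabilities over groups and digits proves the lemma. ∎

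Node $S_1$ will also announce one command per round, from an alphabet of constant size $A$. Round $t$ has one slot for each command sequence of length $t$, and $S_1$ sends $\sqrt a$ in the slot of the actual sequence. Receivers decode the whole sequence by highest score, as in Section 2.1.1.

**Lemma 3.** *If $a\ge C\ln(nA)$, then with probability at least $1-e^{-T}$, fewer than $T/20$ of the first $T$ rounds end with some node holding a wrong sequence.*

The proof is in Appendix B.

#### 3.1.2 Local computation scheme

For a point $x$ and a level $k\ge0$, define the integer vectors
$$u_\ell(x,k)=\lfloor\alpha^{-k}\nabla f_\ell(x)\rfloor,\qquad G(x,k)=\sum_\ell u_\ell(x,k).$$
Put $\kappa=10M\sqrt d$, and call $(x,k)$ *good* if $\|G(x,k)\|\le\kappa n$.

The commands operate on a stack that initially contains $(0,0)$. If the top is $(x,k)$, the command "push $z$" adds $(x-\alpha^kz/M,\ k+1)$. Here $z\in\mathbb Z^d$ and $\|z\|\le\kappa+\sqrt d$. The command "pop" removes the top, unless it is the only entry.

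Each round has three steps.

1. Each node evaluates $u_\ell$ at the top of its own copy of the stack. Using a fresh shared uniform vector $\omega\in[0,1]^d$, it computes $\langle\omega,u_\ell\rangle \bmod 1$ to $b$ binary digits.
2. Node $S_1$ obtains the sum of these numbers by Lemma 2. It lists all $s\in\mathbb Z^d$ with $\|s\|\le\kappa n$ for which $\langle\omega,s\rangle$ is within $n2^{-b}$ of that sum modulo $1$.
3. If the list has exactly one member $s$, node $S_1$ announces "push $\lfloor s/n\rfloor$". Otherwise it announces "pop".

After $T$ rounds, $S_1$ takes the coordinatewise median of the stack's points at levels at least $T/2$, or zero if there are none. It projects the result onto $[-1,1]^d$.

### 3.2 Convergence and communication energy

**Theorem 3.** *For all $n\ge2$ and $\epsilon\le1/100$,*
$$\mathcal E(n,\epsilon)\le C\sqrt n\,\ln^3n\,\ln(1/\epsilon).$$

*Proof.* We first study good entries. The entry $(0,0)$ is good. If $(x,k)$ is good, then
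$$\|x-x^*\|\le\|\nabla F(x)\|\le(\kappa+\sqrt d)\,\alpha^k.\tag{3.1}$$
Let $z=\lfloor G(x,k)/n\rfloor$ and $x'=x-\alpha^kz/M$. An exact gradient step multiplies $\|\nabla F\|$ by at most $q$, and $\|\alpha^kz-\nabla F(x)\|\le2\sqrt d\,\alpha^k$. Therefore
$$\frac{\|G(x',k+1)\|}{n}\le\frac{q(\kappa+\sqrt d)+2\sqrt d}{\alpha}+\sqrt d\le\Big(1-\frac1{2M}\Big)\kappa+5\sqrt d=\kappa .$$
So the correct successor of a good entry is good.

We next bound the number of faulty rounds. A round has a *computation fault* if the sum in step 2 is wrong, or if the list contains some $s\ne\sum_\ell u_\ell$. For such an $s$, the number $\langle\omega,s-\sum_\ell u_\ell\rangle$ is uniform modulo $1$. Given the past, a computation fault thus has probability at most
$$Cbn^3e^{-ca}+4n2^{-b}(2\kappa n+1)^d.$$
Choose $b$ and then $a$ of order $\ln n$, large enough that this is at most $(2e)^{-20}$ and that Lemma 3 applies. The probability of $T/20$ or more computation faults is then at most $2^T(2e)^{-T}=e^{-T}$.

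Call a round *faulty* if it has a computation fault or if some node begins it with a wrong stack. With probability at least $1-2e^{-T}$, there are at most $T/10$ faulty rounds. Assume this, and take $T$ to be a multiple of $20$.

A round that is not faulty either pushes a good entry or pops a bad one. It therefore increases the number of good entries minus the number of bad entries by one. A faulty round decreases this difference by at most one. The final stack consequently has more than $0.8T$ entries, and more than $0.3T$ of them have level at least $T/2$.

Bad entries are pushed only in faulty rounds, so there are at most $0.1T$ of them. A majority of the points entering the median are therefore good. By (3.1), the median is within $C\alpha^{T/2}$ of $x^*$.

With $T$ of order $\ln(1/\epsilon)$, node $S_1$ has mean squared error at most $C\epsilon$. It rounds its estimate to a grid of spacing $\sqrt\epsilon$ and multicasts it with one orthogonal signal. Energy $C\ln(1/\epsilon)$ makes each receiver's error probability at most $\epsilon$.

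Each round costs at most $Cab\sqrt n\ln n\le C\sqrt n\ln^3n$. Replacing $\epsilon$ by $\epsilon/C$ completes the proof. ∎

## 4 Limits of the Energy-distortion Trade-off

### 4.1 An information inequality for arbitrary protocols

Cut-set arguments do not explain the factor $\sqrt n$. Energy of order $n^{-1}\ln(1/\epsilon)$ per node already allows $\ln(1/\epsilon)$ nats across every cut, which is enough to describe a partial sum. We show that a weak signal is useful only if the receivers forward much information about their own noise, and that this information has a limited total budget.

Let $\gamma$ be the standard Gaussian measure in any finite dimension. For $0<\rho<1$, define
$$T_\rho\varphi(\zeta)=\int\varphi\big(\rho\zeta+\sqrt{1-\rho^2}\,v\big)\,d\gamma(v).$$
Borell's inequality [15], in its limiting case of exponent zero, states that for $\varphi\ge0$ and $p=1-\rho^2$,
$$\int\ln T_\rho\varphi\,d\gamma\ \ge\ \frac1p\ln\int\varphi^p\,d\gamma .$$
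If $\varphi$ is a probability density with respect to $\gamma$, Jensen's inequality gives $\ln\int\varphi^p\,d\gamma\ge-(1-p)\int\varphi\ln\varphi\,d\gamma$. Hence
$$-\int\ln T_\rho\varphi\,d\gamma\ \le\ \frac{\rho^2}{1-\rho^2}\int\varphi\ln\varphi\,d\gamma.\tag{4.1}$$

**Theorem 4.** *Let $B_1,\dots,B_m$ be disjoint sets of nodes not containing $S_1$. Let $\theta_1,\dots,\theta_m$ be independent random variables. Suppose the data of the nodes in $B_i$ depend only on $\theta_i$, and all other data are fixed. Consider any protocol in which $S_1$ outputs an integer $U$, and let $R$ denote all its random coins. Then, with the energy averaged over $\theta$,*
$$\sum_{i=1}^m I(\theta_i;U\mid\theta_{-i},R)\ \le\ (1+2\sqrt n)\,\frac{E_{com}}{\sigma^2}+\frac{H(U\mid\theta,R)}{\sqrt n}.$$

*Proof.* Rescale so that $\sigma^2=2$, and regard signals and noises as vectors indexed by the slots. Split the noise as $n_{\ell j}=N_{\ell j}+\xi_{\ell j}$, where the two parts are independent standard Gaussian vectors. Put
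$$W_{\ell j}=y_\ell+N_{\ell j},\qquad \xi_j=(\xi_{\ell j})_{\ell\ne j},\qquad \Pi=(\theta,R,W,U).$$
Node $S_j$ receives $r_{\ell j}=W_{\ell j}+\xi_{\ell j}$.

*Step 1: the information budget.* Given $(\theta,R)$, multiply the conditional densities slot by slot. The density of $(W,\xi,U)$, relative to standard Gaussian measure and counting measure, is $\prod_j\Lambda_j$, where
$$\Lambda_j=\exp\Big(\sum_{k\ne j}\langle y_j,W_{jk}\rangle-\frac{n-1}2\|y_j\|^2\Big).$$
Here $y_j$ is computed by the protocol from the receptions $(r_{\ell j})_\ell$. For $j=1$ we include in $\Lambda_j$ the indicator that the output equals $U$.

For fixed $\Pi$, the factor $\Lambda_j$ depends on $\xi$ only through $\xi_j$. Thus the $\xi_j$ are conditionally independent given $\Pi$, with densities proportional to $\Lambda_j$.

Comparing the conditional law of $W$ with pure noise gives $I(\xi;W\mid\theta,R)\le(n-1)E_{com}/2$. For a set $B$ and $j\notin B$, write $\xi_{Bj}=(\xi_{\ell j})_{\ell\in B}$. The vectors $\xi_{B_ij}$ are disjoint parts of $\xi$, so they are independent. Therefore
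$$\sum_i\sum_{j\notin B_i}I(\xi_{B_ij};\Pi)\le I(\xi;\Pi)\le\frac{n-1}2E_{com}+H(U\mid\theta,R).\tag{4.2}$$

*Step 2: an observer for one block.* Fix $B=B_i$, and put $y_B=(y_\ell)_{\ell\in B}$. Let $Z=y_B+\rho\zeta$, where $\zeta$ is a new standard Gaussian vector that plays no part in the protocol. Let $O$ consist of

- the output $U$;
- $W_{kj}$ for all $k\notin B$ and $j\ne k$;
- $N_{\ell j}$ and $\xi_\ell$ for all $\ell\in B$ and $j\ne\ell$.

By induction on the slots, $(O,\theta,R)$ determines $y_B$, and hence $\Pi$.

For $j\notin B$, define $\Gamma_j(v)$ as follows. In $\Lambda_j$, replace the reception from each $\ell\in B$ by $N_{\ell j}+v_\ell$. Then integrate over the Gaussian vectors $\xi_{kj}$ with $k\notin B$. The function $\Gamma_j$ depends only on $(O,\theta_{-i},R)$.

Multiplying slot densities as in Step 1 and integrating out the $\xi_j$ with $j\notin B$, we find that the density of $O$ given $(\theta,R)$ is
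$$\prod_{j\notin B}P_j,\qquad P_j=\int\Gamma_j(y_B+v)\,d\gamma(v).$$
Moreover, by Step 1,
$$\varphi_j(v)=\Gamma_j(y_B+v)/P_j$$
is the conditional density of $\xi_{Bj}$ given $\Pi$.

*Step 3: an experiment without $\theta_i$.* Consider a second experiment, in which $Z$ is drawn from $\mathcal N(0,\rho^2I)$ and all the noises are drawn as before. Each node $j\notin B$ receives
$$Z_\ell+N_{\ell j}+\sqrt{1-\rho^2}\,\xi_{\ell j}$$
in place of its reception from $\ell\in B$. In every other respect, these nodes follow the protocol.

The resulting law of $(Z,O)$ does not involve $\theta_i$. Given $Z$, the density of $O$ is
$$\prod_{j\notin B}Q_j,\qquad Q_j=\int\Gamma_j\big(Z+\sqrt{1-\rho^2}\,v\big)\,d\gamma(v).$$
Mutual information is at most the average divergence from any law that does not involve $\theta_i$. Taking expectations in the original experiment, we obtain
$$I(\theta_i;U\mid\theta_{-i},R)\le I(\theta_i;Z,O\mid\theta_{-i},R)\le\frac{\mathbb E\|y_B\|^2}{2\rho^2}+\sum_{j\notin B}\mathbb E\ln\frac{P_j}{Q_j}.$$
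In the original experiment $Q_j/P_j=T_\rho\varphi_j(\zeta)$, and $\zeta$ is independent of $\varphi_j$. By (4.1),
$$\mathbb E\ln\frac{P_j}{Q_j}\le\frac{\rho^2}{1-\rho^2}\,I(\xi_{Bj};\Pi).$$

*Step 4: summation.* Choose $\rho^2=1/(1+\sqrt n)$, so that $\rho^2/(1-\rho^2)=1/\sqrt n$. Sum over the blocks and apply (4.2). The total is at most
$$\frac{1+\sqrt n}2E_{com}+\frac{\sqrt n}2E_{com}+\frac{H(U\mid\theta,R)}{\sqrt n}.$$
Since $\sigma^2=2$, this is the claimed bound. ∎

### 4.2 Lower bound on communication energy

*Proof of Theorem 1.* The upper bounds follow from Theorems 2 and 3. For the lower bounds we use $f_\ell(x)=\frac12\|x-t_\ell e_1\|^2$, with $|t_\ell|\le1$ and $t_1=0$. Recall that estimating a variable $\theta$ with mean squared error $\delta$ requires mutual information at least $h(\theta)-\frac12\ln(2\pi e\delta)$.

First let $t_\ell=\theta$ for all $\ell\ne1$, with $\theta$ uniform on $[-1,1]$. Node $S_1$ can estimate $\theta$ with error $4\epsilon$, and its receptions carry at most $E_{com}/(2\sigma^2)$ nats. Hence
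$$\mathcal E(n,\epsilon)\ge\ln\frac1{2\pi e\epsilon}\ge c\ln\frac1\epsilon.\tag{4.3}$$
This proves (a) and the term $\ln n$ in (b). It also proves all the lower bounds when $n$ is bounded by an absolute constant.

Now let $n$ be large and $\epsilon\le1/n$. Put $r=\lceil30n\sqrt\epsilon\rceil$, and form $m=\lfloor(n-1)/r\rfloor$ blocks of $r$ nodes that avoid $S_1$. Then $m\ge\max\{6,n/(4r)\}$. Set $t_\ell=\theta_i$ on block $i$, with the $\theta_i$ independent and uniform on $[0,1]$, and set $t_\ell=0$ elsewhere. The first coordinate of $x^*$ is $\mu=(r/n)\sum_i\theta_i$.

Let $\hat\mu$ be the estimate of $\mu$ at $S_1$, and put $U=\lfloor\hat\mu/\sqrt\epsilon\rfloor$. The integer $U-\lfloor\mu/\sqrt\epsilon\rfloor$ has second moment at most $4$, so
$$H(U\mid\theta,R)\le\tfrac12\ln\big(2\pi e(4+\tfrac1{12})\big)<3.$$
From $U$ and $\theta_{-i}$ one can estimate $\theta_i$ with error at most $4\epsilon n^2/r^2$. Therefore
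$$I(\theta_i;U\mid\theta_{-i},R)\ge J:=\ln\frac r{9n\sqrt\epsilon}>1 .$$
Theorem 4 gives
$$\mathcal E(n,\epsilon)\ge\frac{mJ-3}{1+2\sqrt n}\ge\frac{c\sqrt n\,J}{r}.$$

If $\epsilon\ge n^{-2}$, then $r\le31n\sqrt\epsilon$, and (b) follows. If $\epsilon\le n^{-2}$, then $r\le30$ and
$$J\ge\max\Big\{1,\ \ln\frac1{9n\sqrt\epsilon}\Big\}\ge c\ln\frac2{n^2\epsilon},$$
which gives (c). ∎

### 4.3 Comparison with a fusion center

The savings come from the independence of the receivers' noise.

**Proposition 1.** *Suppose instead that all receivers of a transmission observe the same noise. Then error $\epsilon$ requires*
$$E_{com}\ge\sigma^2(n-1)\ln\frac1{35n\epsilon}.$$
*The same bound holds if only a fusion center listens, even with free noiseless feedback to all nodes.*

*Proof.* Use the quadratics above with $t_2,\dots,t_n$ independent and uniform on $[0,1]$. Let $Y$ consist of the coins and all channel outputs. Any feedback from a fusion center is a function of the past of $Y$. The estimate at $S_1$, or at the center, is a function of $Y$.

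The likelihood of $Y$ factors over the senders, so the $t_\ell$ remain independent given $Y$. With $I_\ell=I(t_\ell;Y)$, we have $\sum_\ell I_\ell\le E_{com}/(2\sigma^2)$. By convexity,
$$n^2\epsilon\ge\sum_{\ell\ge2}\mathbb E\operatorname{Var}(t_\ell\mid Y)\ge\sum_{\ell\ge2}\frac{e^{-2I_\ell}}{2\pi e}\ge\frac{n-1}{2\pi e}\exp\Big(-\frac{E_{com}}{\sigma^2(n-1)}\Big).$$
Rearranging proves the claim. ∎

At $\epsilon=1/(100n)$ a fusion center thus needs energy at least $\sigma^2(n-1)$, while Theorem 2 uses $O(\sigma^2\ln n)$.

### 4.4 Two consequences

**Corollary 1.** *In the network of Section 1.2, let each node hold one bit. For large $n$, the energy needed for $S_1$ to compute the parity with error probability at most $1/3$ lies between $c\sigma^2\sqrt n$ and $C\sigma^2\sqrt n\ln^2n$.*

*Proof.* For the upper bound, apply Lemma 2 with $b=1$ and $a=C\ln n$. For the lower bound, fix the bit of $S_1$ and take the other bits uniform, with singleton blocks. By Fano's inequality, each of the $n-1$ terms on the left in Theorem 4 is at least a positive constant, while $H(U\mid\theta,R)\le\ln2$. ∎

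The results also apply in the formulation of [1], where $S_\ell$ controls one variable $x_\ell$, provided the variables are coupled through their average.

**Corollary 2.** *Consider the costs*
$$f(x)=\sum_\ell g_\ell(x_\ell)+n\,h\Big(\frac1n\sum_\ell x_\ell\Big),$$
*where $g_\ell'',h''\in[1,M]$, each $g_\ell$ has its minimizer in $[-1,1]$, and $h'(0)=0$. Node $S_\ell$ knows $g_\ell$ and $h$, and must estimate $x_\ell^*$ with mean squared error $\epsilon\le1/400$. In the same network, the minimum energy obeys the bounds of Theorem 1.*

*Proof.* At the optimum, $x_\ell^*=(g_\ell')^{-1}(-\lambda^*)$. Here $\lambda^*$ minimizes the average of the functions $\psi_\ell(\lambda)=g_\ell^*(-\lambda)+h^*(\lambda)$, where $g_\ell^*$ and $h^*$ are convex conjugates. The functions $f_\ell(u)=(2/M)\psi_\ell(Mu/2)$ satisfy the assumptions of Section 1.2, and $(g_\ell')^{-1}$ is $1$-Lipschitz. This gives the upper bounds.

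For the lower bounds, take $g_\ell(x)=\frac12(x-t_\ell)^2$ and $h(x)=\frac12x^2$. Then $x_1^*=t_1-\frac1{2n}\sum_\ell t_\ell$. So $S_1$ estimates the average of the $t_\ell$ with error $4\epsilon$, and Section 4.2 applies. ∎

## 5 Conclusion and Future Work

### 5.1 Conclusion

In a fully connected Gaussian network with independent receiver noise, minimizing a strongly convex average does not require energy proportional to the number of nodes. For fixed dimension and condition number, the minimum energy is $\Theta(\log1/\epsilon)$ down to error $1/n$. Below error $1/n^2$ it is $\sqrt n\log(1/\epsilon)$, up to powers of $\log n$. The lower bounds cover all protocols, analog or digital.

### 5.2 Directions for future work

The range $1/n^2<\epsilon<1/n$ is not settled. We conjecture that the upper bound in Theorem 1(b) is correct up to logarithmic factors.

For a general cost in the formulation of [1], each node needs different information, and our schemes do not apply. We do not know whether sublinear energy is possible there.

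Finally, our schemes use many slots and require every node to listen to every channel. It would be useful to know how much of the saving survives a bandwidth limit or a charge for reception.

## Appendix A: Proof of Lemma 1

Suppose the decoded word first differs from the true word in segment $i$. From that letter onward, let the true word have $m$ letters and the decoded word $m'$ letters. Both continuations contain $k+1-i$ stop letters, so $m,m'\ge k+1-i$. The estimation error is at most $(m+m')\alpha^i$.

Condition on the history up to the choice of $z_i$. There are $L_i$ possible branching positions and at most $(2d+1)^{m'}$ false continuations of length $m'$. Fix one of each, and fix $m$.

The $m'$ false slots carry no signal. They are distinct from the next $m$ true slots, and each of these $m+m'$ slots is identified before its noise is drawn. Their noises are therefore independent standard Gaussians, even though the true word is chosen adaptively. If the true word ends early, we pad with independent Gaussians.

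For the false word to score at least as high as the true one, the false noises minus the true noises must sum to at least $\sqrt a\,(m+m')/2$. This has probability at most $e^{-a(m+m')/8}$. Hence
$$\mathbb E\|\hat x_{j,k+1}-x_{k+1}\|^2\le\sum_{i=0}^k\alpha^{2i}\,\mathbb EL_i\sum_{m,m'\ge k+1-i}(2d+1)^{m'}(m+m')^2e^{-a(m+m')/8}.$$
For large $a$, each term of the inner sum is at most $e^{-a(m+m')/10}$, so that sum is at most $4e^{-a(k+1-i)/5}$. ∎

## Appendix B: Proof of Lemma 3

Suppose some node is wrong after round $t$, with its first wrong command at position $s$. Then its false branch scores at least as high as the true branch on the interval $[s,t]$.

Select this interval for the last such round $t$. Then select the interval of the last such round before $s$, and continue. The selected intervals are disjoint and cover every round that ends with an error. If there are at least $T/20$ such rounds, the intervals have total length $m\ge T/20$.

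There are at most $3^T$ families of disjoint intervals. Identify the alphabet with $\mathbb Z_A$, and describe a false branch by its offsets from the true commands, the first offset being nonzero. For a given family, there are at most $(nA)^m$ choices of nodes and offsets.

For each choice, the comparisons involve $2m$ distinct noise samples, each identified before it is drawn. Their signed sum must be at least $m\sqrt a$, which has probability at most $e^{-am/4}$. The total probability is therefore at most
$$3^T\sum_{m\ge T/20}\big(nAe^{-a/4}\big)^m\le e^{-T}$$
when $a\ge C\ln(nA)$. ∎
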